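\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\IC}{\mathit{IC}}
\newcommand{\rel}[1]{\mathit{#1}}
\newcommand{\any}{\text{\textunderscore}}
\newcommand{\false}{\mathit{false}}
\newcommand{\done}{\hfill$\Box$}
\newcommand{\Proof}[1]{\bigskip\noindent{\em Proof of #1}\par\nopagebreak\noindent}
\newcommand{\step}[1]{\medskip\noindent{\em #1.}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\bf Answer Sets for Consistent Query Answering\\ under Weakly Binary Existential Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A database that violates its integrity constraints can be queried through its {\em repairs}, the finite consistent instances whose symmetric difference with it is minimal. Arenas, Bertossi and Chomicki specified the repairs for binary universal constraints as the answer sets of a disjunctive program. We extend this result, with the same notion of repair, to {\em weakly binary} constraints. The class contains all sets of domain independent universal constraints, and all sets of inclusion and exclusion dependencies, cyclic or not. It restricts built-ins, and hence functional dependencies, on attributes that receive new values. There may be infinitely many repairs, but a finite program with triply exponentially many new constants yields all of them, up to agreement on conjunctive queries of any fixed size. For Boolean combinations of conjunctive queries, and built-ins computable in polynomial time, consistent query answering has data complexity in 2EXPTIME. Both bounds are attained by a fixed set of binary constraints and a ground atomic query. One denial constraint with three atoms can make the problem undecidable.
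\end{abstract}

\section{Introduction}

Referential constraints say that a value used in one table must be described in another. They are easily violated when sources are merged or loaded only in part, and they often form cycles: each employee works in a department, and each department is managed by an employee. A database that violates them may still have to be queried. In {\em consistent query answering} (CQA), an answer is accepted when it holds in every repair, that is, in every consistent instance reached by a minimal set of insertions and deletions \citep{abc99}.

\citet{abc03} showed how to specify the repairs by a logic program. Their main theorem concerns domain independent universal constraints with at most two database atoms. It states that the answer sets of a disjunctive program over the active domain correspond one to one to the repairs. They discuss referential constraints by example, using a null value, and leave the treatment of existential constraints open. Repair programs are also available for arbitrary universal constraints \citep{ggz03,bb03}. For referential constraints, \citet{bb06} obtained a correspondence under two conditions: repairs are redefined so as to insert nulls, and the referential constraints are acyclic.

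With the original notion of repair, cycles cause a real difficulty. An inserted tuple may contain new values, which call for further insertions, so repairs can be arbitrarily large. Moreover, a long chain of insertions may be the only reason why a tuple of the database is deleted. CQA is known to be decidable for inclusion dependencies alone, and for weakly acyclic dependencies \citep{cfk15}. It is undecidable for inclusion dependencies with keys \citep{clr03}. We know of no repair program, and no decidability result, for cyclic inclusion dependencies combined with exclusion dependencies under this semantics, although both kinds of constraint have only two atoms.

The paper contributes the following. (1) The class of {\em weakly binary} constraints, which contains these combinations, the universal constraints, and the weakly acyclic sets in our format whose only built-in is equality. (2) A finite repair program for this class. Its answer sets correspond one to one to the repairs over a domain of triply exponential size, and every other repair agrees with one of those on all conjunctive queries of a prescribed size (Theorem~\ref{th:main}). For universal constraints this is the one to one correspondence with all repairs. (3) A 2EXPTIME bound on the data complexity of CQA for Boolean combinations of conjunctive queries, when built-ins are computable in polynomial time (Theorem~\ref{th:query}). (4) Matching lower bounds on the domain size and on the complexity, for a fixed set of binary constraints (Theorem~\ref{th:lower}). (5) Undecidability for a fixed set of binary constraints together with one denial of three atoms (Theorem~\ref{th:undec}).

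Section~\ref{sec:cqa} recalls repairs and consistent answers, and Section~\ref{sec:wb} defines the class of constraints. Section~\ref{sec:prog} presents the program and the main theorem. Section~\ref{sec:eval} deals with query evaluation, and Section~\ref{sec:limits} with lower bounds. Section~\ref{sec:concl} discusses open issues and related work. The proofs are in the appendix.

\section{Consistent Query Answers}\label{sec:cqa}

We fix a finite schema with arities at most $w\ge1$, and an infinite domain $D$. A {\em fact} is a ground database atom. It is {\em over} a set $E$ if its values lie in $E$. An {\em instance} is a finite set of facts. Built-in predicates, equality among them, have fixed extensions.

We consider finite sets $\IC$ of constraints of the form
\begin{equation}\label{eq:ic}
\forall\bar x\,\bigl(P_1\wedge\dots\wedge P_s\wedge\varphi\ \rightarrow\ \exists\bar y_1\,Q_1\vee\dots\vee\exists\bar y_t\,Q_t\bigr),\qquad s,t\ge0.
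\end{equation}
The {\em body atoms} $P_i$ and the {\em head atoms} $Q_j$ are database atoms, possibly with constants and repeated variables. The formula $\varphi$ contains only built-ins and has its free variables in $\bar x$. For statements about complexity we assume that it can be evaluated in polynomial time. A constraint is {\em universal} if all $\bar y_j$ are empty, {\em binary} if $s+t\le2$, and a {\em denial} if $t=0$. Inclusion dependencies have $s=t=1$. Exclusion dependencies are denials with $s=2$ and no built-ins.

Throughout, $r$ is the given instance, and $A$ is the set of values that occur in $r$, in $\IC$ or in the query at hand. We put $n=|A|$ and assume $n\ge2$. We write $\exp_2(x)=2^{2^x}$ and $\exp_3(x)=2^{\exp_2(x)}$.

A variable of $\bar x$ that occurs in no body atom is read as ranging over $A$. For sets of domain independent universal constraints this does not change the repairs. Indeed, the two readings agree on instances over $A$. Under either reading, the facts over $A$ of a consistent instance form a consistent instance that is at least as close to $r$ in the following sense.

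\begin{definition}\rm
(a) An instance $M$ is {\em at least as close} to $r$ as $M'$ if $r\Delta M\subseteq r\Delta M'$, where $\Delta$ is symmetric difference. A {\em repair} of $r$ is an instance that satisfies $\IC$ and such that no strictly closer instance does.

(b) A tuple $\bar a$ over $A$ is a {\em consistent answer} to $Q(\bar x)$ if $Q(\bar a)$ holds in every repair.

(c) A {\em $k$-query} is an existentially closed conjunction of at most $k$ database atoms with constants in $A$. Two instances are {\em $k$-equivalent} if they satisfy the same $k$-queries. \done
\end{definition}

Parts (a) and (b) follow \citet{abc99}. Since instances are finite, for every consistent instance there is a repair that is at least as close to $r$. For $k\ge1$, instances that are $k$-equivalent have the same facts over $A$.

\begin{example}\label{ex:emp}\rm
Let $r=\{\rel{Emp}(\rel{ann},\rel{toys}),\rel{Retired}(\rel{bob},2019)\}$, with the constraints
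\begin{gather*}
\rel{Emp}(x,d)\rightarrow\exists y\,\rel{Dept}(d,y),\qquad
\rel{Dept}(d,y)\rightarrow\exists d'\,\rel{Emp}(y,d'),\\
\rel{Emp}(x,d)\wedge\rel{Retired}(x,z)\rightarrow\false,\qquad
\rel{Retired}(x,z)\wedge\rel{Retired}(x,z')\wedge z\ne z'\rightarrow\false.
\end{gather*}
One repair deletes $\rel{Emp}(\rel{ann},\rel{toys})$. Others insert a chain $\rel{Dept}(\rel{toys},e_1)$, $\rel{Emp}(e_1,d_1)$, $\rel{Dept}(d_1,e_2)$, \dots, $\rel{Dept}(d_i,\rel{ann})$ of any length. Yet another inserts $\rel{Dept}(\rel{toys},\rel{bob})$ and $\rel{Emp}(\rel{bob},\rel{toys})$, and deletes $\rel{Retired}(\rel{bob},2019)$. So Bob's retirement is not consistently true, although it takes part in no violation in $r$. \done
\end{example}

\section{Weakly Binary Constraints}\label{sec:wb}

We restrict the number of atoms only where unboundedly many new values can appear. To locate those places we use the dependency graph of \citet{fkmp05}. Its vertices are the {\em positions}, that is, the attributes of the relations. Suppose that a universal variable $x$ occurs at a body position $\pi$ and in a head atom $Q_j$ of the same constraint. Then there is an {\em ordinary} edge from $\pi$ to each position of $x$ in $Q_j$, and a {\em special} edge from $\pi$ to each position of an existential variable in $Q_j$.

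A position is {\em affected} if it can be reached by zero or more ordinary edges from a position of an existential variable. It is {\em unbounded} if it can be reached from a cycle that contains a special edge, and {\em bounded} otherwise. Unbounded positions are affected.

A universal variable is {\em old} if it occurs at an unaffected body position or in no body atom. It is {\em unbounded} if it occurs in a body atom and all its body positions are unbounded, and {\em bounded} otherwise. Old variables are bounded.

\begin{definition}\label{def:wb}\rm
$\IC$ is {\em weakly binary} if each of its constraints satisfies both of the following.
\begin{enumerate}
\item[(a)] $\varphi$ is a Boolean combination of equalities and of built-in formulas whose free variables are old.
\item[(b)] At most one body atom contains unbounded variables, or else $s=2$, $t=0$ and $\varphi$ contains no unbounded variable. \done
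\end{enumerate}
\end{definition}

Every set of universal constraints is weakly binary, whatever its built-ins, because it has no affected position. A {\em weakly acyclic} set is one without unbounded positions. It is weakly binary if equality is its only built-in. Every set of binary constraints without built-ins is weakly binary, however its cycles run. One may also add to any weakly binary set a functional dependency whose right-hand attribute is bounded.

In Example~\ref{ex:emp} the positions of $\rel{Emp}$ and $\rel{Dept}$ are unbounded, and those of $\rel{Retired}$ are unaffected. The set is weakly binary, and is neither universal nor weakly acyclic.

\section{Repair Programs for Weakly Binary Constraints}\label{sec:prog}

\subsection{Repairs over a finite domain}

Let $E$ consist of $A$ and $N$ further values from $D$. Instantiate the universal variables of each constraint over $E$ in all ways that make $\varphi$ true, using only $A$ for variables outside the body atoms. Expand each existential quantifier into a disjunction over $E$. This gives a finite set of {\em ground clauses}, which an instance over $E$ satisfies exactly when it satisfies $\IC$.

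For a literal $L$, let $\overline L$ be its complement, and let $L'$ be $L$ with its predicate primed. Primed predicates describe the repair. Programs have the semantics of \citet{gl91}, and answer sets contain no complementary literals.

\begin{definition}\rm
The {\em repair program} $\Pi(r,N)$ has the following rules.
\begin{enumerate}
\item For each ground clause $L_1\vee\dots\vee L_h$, the {\em change rule}
\[
\bigvee_{i:\ r\not\models L_i}L_i'\ \longleftarrow\ \bigwedge_{i:\ r\models L_i}\overline{L_i}\,'.
\]
\item For each ground literal $L$ over $E$ with $r\models L$, the {\em persistence rule} $L'\longleftarrow\mathit{not}\ \overline L\,'$.
\end{enumerate}
For an answer set $S$, let $I(S)=\{p(\bar a)\mid p'(\bar a)\in S\}$. \done
\end{definition}

\begin{example}\rm (Example~\ref{ex:emp} continued)
Among the change rules are
\begin{align*}
\neg\rel{Emp}'(\rel{ann},\rel{toys})\vee\textstyle\bigvee_{e\in E}\rel{Dept}'(\rel{toys},e)&\longleftarrow\\
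\textstyle\bigvee_{e\in E}\rel{Emp}'(\rel{bob},e)&\longleftarrow\rel{Dept}'(\rel{toys},\rel{bob})\\
\neg\rel{Retired}'(\rel{bob},2019)&\longleftarrow\rel{Emp}'(\rel{bob},\rel{toys}).
\end{align*}
In the terminology of \citet{abc03}, the first is a triggering rule and the others are stabilizing rules. \done
\end{example}

\begin{proposition}\label{pr:finite}
The map $S\mapsto I(S)$ is a bijection from the answer sets of $\Pi(r,N)$ to the repairs of $r$ that are over $E$. \done
\end{proposition}

This is essentially the known construction for universal constraints \citep{ggz03}, applied to the ground clauses. The new question is whether some finite $N$ accounts for all repairs.

\subsection{Repairs over the infinite domain}

Fix a weakly binary set $\IC$ and a number $k\ge2$. Constants in exponents and in $O(\cdot)$ depend only on the schema, $\IC$ and $k$.

\subsubsection{Traces}

We first separate a small part of each repair. Let $C\supseteq A$ be finite. A fact is {\em admissible} for $C$ if its unaffected positions hold values in $A$ and its bounded positions hold values in $C$.

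\begin{definition}\rm
A {\em trace} is a pair $(C,T)$, where $T$ is a set of admissible facts over $C$. A {\em completion} of $(C,T)$ is a repair of $r$ whose facts are admissible, whose facts over $C$ are exactly those of $T$, and which is $k$-equivalent to $T$. \done
\end{definition}

\begin{proposition}\label{pr:trace}
There is a constant $c_0$ such that every repair of $r$ is a completion of a trace with $|C|\le n^{c_0}$. Permutations of $D$ that fix $A$ pointwise map repairs of $r$ to repairs of $r$. \done
\end{proposition}

\subsubsection{Certificates of minimality}

Fix a trace with $|C|\le n^{c_0}$, and call the values outside $C$ {\em anonymous}. We regard an admissible fact that has an anonymous value as a fact of a new schema $\sigma$. Its predicate records the original relation and which positions hold which values of $C$. Its arguments are the anonymous entries. Thus $\sigma$ has $n^{O(1)}$ predicates, of arity at most $w$.

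Let $U$ be any set of admissible facts over $C$. We rewrite each constraint as follows. In all possible ways, replace the old variables by values in $A$ and the other bounded variables by values in $C$. Replace each unbounded or existential variable by a value in $C$, or let it range over the anonymous values. The alternatives for a universal variable give separate sentences, and those for an existential variable give disjuncts.

Atoms over $C$ are then evaluated in $U$, inadmissible atoms are false, and the remaining atoms are $\sigma$-atoms. We simplify accordingly and drop the sentences that have become true. By Definition~\ref{def:wb}(a), $\varphi$ reduces to a Boolean combination $\epsilon$ of equalities between the remaining variables. By Definition~\ref{def:wb}(b), each sentence obtained has one of the forms
\[
h\quad\text{({\em root})},\qquad
\forall\bar x\,(B\wedge\epsilon\rightarrow h)\quad\text{({\em linear})},\qquad
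\neg\exists\bar x\,(B_1\wedge B_2)\quad\text{({\em conflict})}.
\]
Here $B,B_1,B_2$ are $\sigma$-atoms, $B$ contains all of $\bar x$, and $h$ is a possibly empty disjunction of formulas $\exists\bar y\,H$ with $H$ a $\sigma$-atom.

The conflict sentences do not depend on $U$. This is where we use that such denials have only two atoms. Let $\Sigma_U$ be the set of root and linear sentences. For every finite set $X$ of $\sigma$-facts,
\begin{equation}\label{eq:split}
U\cup X\models\IC\iff X\text{ satisfies }\Sigma_U\text{ and the conflict sentences.}
\end{equation}

Rewrite in the same way, with $U=T$, each $k$-query that is false in $T$. Let $q$ be the disjunction of the resulting conjunctive queries and of the queries $\exists\bar x\,(B_1\wedge B_2)$ from the conflict sentences. Each disjunct of $q$ has at most $k$ atoms. The instance $T\cup X$ is consistent and $k$-equivalent to $T$ exactly when $X\models\Sigma_T$ and $X\not\models q$.

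It remains to express minimality. A {\em rival} is a set $U\ne T$ of facts over $C$ with $r\Delta U\subseteq r\Delta T$. Rivals are subsets of $T\cup r$, so their facts are admissible, and there are at most $2^{n^{O(1)}}$ of them. A {\em demand} of $\Sigma_U$ is a disjunct $\exists\bar y\,H$ of one of its sentences, together with values for the free variables. A fact {\em witnesses} the demand if it is an instance of $H$ with those values.

\begin{definition}\label{def:good}\rm
Let $X$ be a possibly infinite set of $\sigma$-facts. A {\em $U$-ranking} of $X$ assigns natural numbers, called ranks, to some facts of $X$ and some demands of $\Sigma_U$ over the values of $X$, subject to these conditions.
\begin{enumerate}
\item[(R1)] If a demand has a rank, then every fact of $X$ that witnesses it has a smaller rank.
\item[(R2)] If a fact has a rank, then it is the body atom of an instance of a linear sentence of $\Sigma_U$ in which $\epsilon$ is true and all demands have smaller ranks.
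\item[(R3)] For some root sentence of $\Sigma_U$, all of its demands have ranks.
\end{enumerate}
The set $X$ is {\em good} if $X\models\Sigma_T$, $X\not\models q$, and $X$ has a $U$-ranking for every rival $U$. \done
\end{definition}

A $U$-ranking records a cascade of deletions. If $T$ is replaced by $U$, the ranked facts must be removed one after another, until a constraint is violated that no further removal can restore.

\begin{proposition}\label{pr:good}
The trace $(C,T)$ has a completion if and only if there is a finite good set. If $X$ is such a set, then some completion is contained in $T\cup X$. \done
\end{proposition}

The next proposition is the central step. Its proof replaces a finite good set by a tree-like one in which all the cascades have bounded length, and then makes that set finite again.

\begin{proposition}\label{pr:small}
If there is a finite good set, then there is one with at most $\exp_3(n^{O(1)})$ values. Whether there is one can be decided in time $\exp_2(n^{O(1)})$. \done
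\end{proposition}

\subsubsection{The correspondence}

\begin{theorem}\label{th:main}
Let $\IC$ be a weakly binary set of constraints of the form (\ref{eq:ic}), and let $k\ge2$. There is a constant $c$ such that the following hold for every instance $r$ and every $N\ge\exp_3(n^c)$.
\begin{enumerate}
\item The map $S\mapsto I(S)$ is a bijection from the answer sets of $\Pi(r,N)$ to the repairs of $r$ over $E$.
\item Every repair of $r$, of whatever size, is $k$-equivalent to $I(S)$ for some answer set $S$.
\end{enumerate}
If $\IC$ is also weakly acyclic, then $N\ge n^c$ suffices, and every repair is some $I(S)$ up to a renaming of the values outside $A$. If $\IC$ is universal, then $N=0$ suffices, and the instances $I(S)$ are exactly the repairs. \done
\end{theorem}

For binary constraints, the last sentence is the correspondence of \citet[Theorem~2]{abc03}.

\section{Evaluating Queries}\label{sec:eval}

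Let $Q(\bar x)$ be a Boolean combination of conjunctive queries without built-ins, each with at most $k$ atoms. Let $\Pi(Q)$ be its usual translation into a stratified program over the primed predicates, with answer predicate $\rel{Query}$ and with $\bar x$ ranging over $A$.

\begin{theorem}\label{th:query}
Let $\IC$ be weakly binary, $Q$ as above, and $N$ as in Theorem~\ref{th:main}.
\begin{enumerate}
\item A tuple $\bar a$ over $A$ is a consistent answer to $Q$ if and only if $\rel{Query}(\bar a)$ belongs to every answer set of $\Pi(r,N)\cup\Pi(Q)$.
\item For fixed $\IC$ and $Q$, with built-ins computable in polynomial time, deciding whether $\bar a$ is a consistent answer in $r$ is in {\rm 2EXPTIME}. \done
\end{enumerate}
\end{theorem}

The algorithm for the second part works on traces and does not build the program.

\section{Limits of the Approach}\label{sec:limits}

\subsection{Domain size and complexity}

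The bounds above are large, but they are already needed for binary constraints.

\begin{theorem}\label{th:lower}
There are a fact $f$ and a weakly binary set $\IC_1$ of binary constraints, whose only built-in conditions have the form $x\ne\star$ for a constant $\star$, with the following properties.
\begin{enumerate}
\item Deciding whether $f$ belongs to every repair of a given instance is {\rm 2EXPTIME}-hard.
\item For some $\varepsilon>0$ there are instances with arbitrarily large $n$ such that some repair omits $f$, and every repair that omits $f$ has at least $\exp_3(n^\varepsilon)$ values. \done
\end{enumerate}
\end{theorem}

By the second part, the triple exponential in Theorem~\ref{th:main} cannot be lowered. The first part limits every other style of repair program as well. Cautious reasoning with ground disjunctive programs is in $\Pi^p_2$ \citep{eg95}, which is properly contained in 2EXPTIME. Hence no ground program computed from $r$ in polynomial time gives the consistent answers for $\IC_1$. In particular, no fixed function-free program with the facts of $r$ does so.

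\subsection{Denials with three atoms}

The condition $s=2$ in Definition~\ref{def:wb}(b) cannot be relaxed to $s\le3$.

\begin{theorem}\label{th:undec}
There are a fact $f$ and a set $\IC_2$ for which it is undecidable whether $f$ belongs to every repair of a given instance. The set consists of a weakly binary set of binary constraints and one denial with three atoms and no built-ins. \done
\end{theorem}

For $\IC_2$, therefore, no computable choice of $N$ makes the second part of Theorem~\ref{th:main} true.

\section{Conclusions}\label{sec:concl}

Several issues remain open. Our class excludes functional dependencies with an unbounded right-hand attribute, so it does not cover keys with cyclic foreign keys in general. The format (\ref{eq:ic}) does not allow a conjunction of atoms under one existential quantifier. In the cyclic case we have treated Boolean combinations of conjunctive queries, and not all first-order queries. Finally, the general program is far too large to run. It would be useful to identify cyclic sets for which polynomially many new values suffice.

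Among repair programs, the closest work is that of \citet{bb06}, from which we take the shape of (\ref{eq:ic}). Their null-based semantics makes CQA decidable for cyclic constraints, and their programs capture it for acyclic ones. Our repairs insert ordinary values. For that semantics, \citet{cfk15} showed that CQA for conjunctive queries is in polynomial time under dependencies with one body atom, is $\Pi^p_2$-complete under weakly acyclic tuple-generating dependencies with equality-generating ones, and is undecidable under arbitrary tuple-generating dependencies. They allow conjunctions in heads, but their decidable classes do not combine existential cycles with denials. Keys with restricted inclusion dependencies are studied by \citet{clr03} and \citet{hw22}. Recent work that combines existential rules with denials \citep{mr24,mvbn26} repairs by deletion only, so no new values arise.

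Several of our tools come from elsewhere. Affected positions are adapted from \citet{cgk13}. The count in Proposition~\ref{pr:trace} is that of \citet{fkmp05}, and the idea of imposing a syntactic condition only at unbounded positions appears in \citet{cgp12}. The idea that finite models correspond to trees with bounded ranks is due to \citet{boj02}. \citet{bb12} used it to decide finite satisfiability for guarded fixpoint logic. Proposition~\ref{pr:small} follows this plan, with a direct argument that supplies the size bound. It uses the coding of trees by overlapping names of \citet{gw99}, and the finite model theorem of \citet{bgo14}. Using minimality to enforce a grid, as in Theorem~\ref{th:undec}, is familiar from minimal model reasoning in description logics \citep{blw09,dmos25}.

\appendix
\section*{Appendix: Proofs}

\Proof{Proposition~\ref{pr:finite}}
Call $L'$ a {\em change} if $L$ is a literal over $E$ that is false in $r$. There is exactly one change for each atom. Sets of changes therefore correspond to instances over $E$, and inclusion corresponds to closeness to $r$.

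A set of changes violates the rule of a clause exactly when every literal of the clause that was false stays false and every literal that was true becomes false. So the minimal models of the change rules correspond to the closest consistent instances over $E$. These are the repairs over $E$, since an instance at least as close as $M$ is contained in $M\cup r$.

The change rules contain only changes and no weak negation. The heads of the persistence rules are not changes and occur in no body. By the splitting theorem \citep{lt94}, the answer sets are the sets $S_0\cup\{L'\mid r\models L,\ \overline L\,'\notin S_0\}$, with $S_0$ a minimal model of the change rules and $L$ over $E$. For such a set $S$, the instance $I(S)$ is the one that corresponds to $S_0$. \done

\Proof{Proposition~\ref{pr:trace}}
Let $M$ be a repair, and start from $M\cap r$. While the current instance violates a constraint under some assignment, add a fact of $M$ that makes one of the disjuncts true. Such a fact exists because $M$ is consistent and contains the current instance. The process ends with a consistent instance between $M\cap r$ and $M$, which must be $M$. A disjunct is used at most once for each tuple of values of its universal variables.

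An unaffected head position holds a constant, or a universal variable all of whose body positions are unaffected. By induction, the unaffected positions of $M$ hold values in $A$.

The {\em level} of a bounded position is the largest number of special edges on a path that ends there. Levels are bounded by a constant. Let $V_{-1}=A$, and let $V_i$ consist of $A$ and the values of $M$ at positions of level at most $i$. Follow an occurrence of a value of $V_i\setminus A$ back through the process, along ordinary edges. It was written by an existential variable of some $Q_j$, at a position of level at most $i$. The universal variables of that $Q_j$ then had values in $V_{i-1}$. Hence $|V_i|\le n+O(|V_{i-1}|^w)$, and the bounded positions hold $n^{O(1)}$ values.

Let $C$ consist of $A$, these values, and the values of one match of each $k$-query that is true in $M$. Up to renaming there are $n^{O(1)}$ such queries. If $T$ is the set of facts of $M$ over $C$, then $M$ is a completion of $(C,T)$.

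In every subset of $M\cup r$, a match of the body atoms of a constraint gives the old variables values in $A$. By Definition~\ref{def:wb}(a), a permutation that fixes $A$ pointwise preserves both consistency and inconsistency of these subsets. It also fixes $r$, so it maps $M$ to a repair. \done

\Proof{Proposition~\ref{pr:good}}
We first show that a finite $X$ has a $U$-ranking if and only if no $Y\subseteq X$ satisfies $\Sigma_U$.

Suppose that there is a ranking and that $Y\subseteq X$ satisfies $\Sigma_U$. By induction on the rank, using (R1) and (R2), no ranked fact is in $Y$ and no ranked demand has a witness in $Y$. Then $Y$ violates the root sentence of (R3), a contradiction.

Conversely, suppose that no subset satisfies $\Sigma_U$. In round $i=0,1,\dots$, give rank $i$ to each unranked demand or fact for which the conclusion of (R1) or (R2), respectively, holds with the ranks from earlier rounds. When nothing changes any more, let $Y$ be the set of unranked facts. Every unranked demand has a witness in $Y$. Every instance of a linear sentence with its body atom in $Y$ and $\epsilon$ true has an unranked demand. So $Y$ satisfies the linear sentences, and must violate a root sentence. All demands of that sentence are ranked, which gives (R3).

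Now let $T\cup X$ be a completion, with $X$ its set of $\sigma$-facts. Then $X\models\Sigma_T$ and $X\not\models q$. Every $Y\subseteq X$ satisfies the conflict sentences. If $Y$ satisfied $\Sigma_U$ for a rival $U$, then by (\ref{eq:split}) the instance $U\cup Y$ would be consistent and strictly closer to $r$. So $X$ is good.

Finally, let $X$ be finite and good. Then $T\cup X$ is consistent and $k$-equivalent to $T$. Take a repair that is at least as close to $r$. It has the form $U\cup Y$, where $Y\subseteq X$, $Y\models\Sigma_U$, and $U$ is $T$ or a rival. The rankings exclude the rivals. The repair thus lies between $T$ and $T\cup X$, and is a completion. \done

\Proof{Proposition~\ref{pr:small}}
We use three published results.
\begin{enumerate}
\item[(F1)] A nondeterministic B\"uchi automaton with $m$ states can be converted into a deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities, in time polynomial in that bound and the size of the alphabet \citep{pit07}.
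\item[(F2)] The winner of a parity game has a positional winning strategy. A game with $g$ positions and $d$ priorities can be solved in time $g^{O(d)}$ \citep{zie98}.
\item[(F3)] Fix $w$ and $k$. Let $\psi$ be a guarded sentence, possibly with equality, over a relational signature $\tau$. Suppose that all arities are at most $w$ and that each subformula has at most $w$ free variables. Let $q$ be a union of Boolean conjunctive queries over $\tau$ with at most $k$ atoms each. If $\psi\wedge\neg q$ has a model, then it has one of size $2^{(|\psi|+|\tau|)^{O(1)}}$ \citep[Theorem~1.6]{bgo14}.
\end{enumerate}
Here {\em guarded} means that quantifiers occur only in the forms $\forall\bar x(\alpha\to\chi)$ and $\exists\bar x(\alpha\wedge\chi)$, where the atom $\alpha$ contains all free variables of $\chi$.

\step{(I) A game}
We use the {\em names} $1,\dots,2w$. A {\em register} over a set $Z$ of names is a pair $(U,\iota)$, where $U$ is a rival and $\iota$ is a $\sigma$-fact or a demand of $\Sigma_U$ with values in $Z$. Let $m=2^{n^{O(1)}}$ bound the number of all registers. A {\em partial match} over $Z$ is a pair $(p,\mu)$, where $p$ is a set of atoms from one disjunct of $q$ and $\mu$ is a partial map from the variables of $p$ to $Z$.

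A {\em type} consists of a set $Z$ of at most $w$ names and the following data over $Z$: a set of facts, a set of {\em ranked} registers with a total preorder on it, and a set of partial matches. For each rival, the ranked registers must form a ranking of the facts of the type as in Definition~\ref{def:good}, with ``smaller'' read in the preorder. The set of partial matches must satisfy four conditions:
\begin{itemize}
\item it contains $(p,\mu)$ whenever $\mu$ is total and maps $p$ into the facts of the type;
\item it is closed under restricting $\mu$;
\item with $(p,\mu)$ and $(p',\mu')$ from the same disjunct it contains $(p\cup p',\mu\cup\mu')$, provided that $\mu$ and $\mu'$ are defined and equal on all variables common to $p$ and $p'$;
\item it contains no $(p,\mu)$ in which $p$ is a whole disjunct.
\end{itemize}
Two types are {\em compatible} if all their data agree over their common names. An {\em obligation} of a type is a root sentence of $\Sigma_T$, or an instance of a linear sentence of $\Sigma_T$ whose body atom is a fact of the type and whose $\epsilon$ is true.

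Builder starts by choosing a type. In each round Challenger chooses an obligation of the current type, and Builder chooses a compatible type that contains a witness for one of its demands. A player who cannot move loses.

In a play $t_0,t_1,\dots$, a {\em thread} is a finite or infinite sequence of registers $e_i,e_{i+1},\dots$ such that, at each step $j$, both $e_j$ and $e_{j+1}$ are ranked in $t_j$. It is {\em monotone} if $e_j\ge e_{j+1}$ in $t_j$ at all steps, or $e_j\le e_{j+1}$ in $t_j$ at all steps. Builder wins an infinite play if no monotone thread has infinitely many strict steps.

A B\"uchi automaton with $O(m)$ states recognizes the infinite plays that Builder loses, by guessing the thread. There are at most $\exp_2(n^{O(1)})$ types. By (F1), the product of the game with a deterministic automaton is a parity game with $g\le\exp_2(n^{O(1)})$ positions and $O(m)$ priorities. By (F2), it can be solved in time $\exp_2(n^{O(1)})$. It now suffices to show that a finite good set gives Builder a win, and that a win gives a good set of the required size.

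\step{(II) A finite good set gives a win}
Let $X$ be finite and good, and fix its rankings. Builder maintains a set of at most $w$ values of $X$ with distinct names, starting from the empty set. She plays the facts of $X$ over this set, the ranked registers ordered by their ranks, and the partial matches that extend to homomorphisms into $X$. These data form a type, because (R1)--(R3) relate a fact only to demands over its own values.

She answers an obligation by moving to the values of a witness in $X$. Values shared with the current set keep their names, and the others get names not in the current type. Along a monotone thread the actual ranks are then monotone. They come from a finite set, so Builder wins.

\step{(III) A win gives a tree-like set}
Fix a positional winning strategy in the parity game, and put $\ell=gm$. In a play that follows it, a monotone thread has at most $\ell$ strict steps. Otherwise two strict steps would start at the same game position with the same register. Challenger could repeat the moves between them forever and win.

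Arrange the plays that follow the strategy in a tree whose nodes carry types, and identify equal names in adjacent nodes. Each resulting value, fact or register occupies a connected set of nodes. Let $X^*$ be the set of all facts. Every obligation of a node is met in a child, so $X^*\models\Sigma_T$.

Suppose that a homomorphism $\eta$ maps a disjunct of $q$ into $X^*$. Assign each atom to a node that contains its image. For a node $t$, let $p_t$ be the set of atoms assigned to $t$ or below it. Let $\mu_t$ be $\eta$ restricted to those variables of $p_t$ whose images lie in $t$. We show, upwards from the deepest assigned nodes, that $(p_t,\mu_t)$ is a partial match of $t$.

Take the pair of a child of $t$ and restrict it to the values shared with $t$. By compatibility the result belongs to $t$. By connectedness it is defined on each of its variables that $\eta$ maps into $t$. A variable common to the pairs of two children, or to the pair of a child and an atom assigned to $t$, is mapped into $t$, again by connectedness. The closure conditions therefore give $(p_t,\mu_t)$. At the root this contradicts the last condition on partial matches. So $X^*\not\models q$.

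\step{(IV) Bounding the ranks}
Going down from the root, give each ranked register a rational number, so that the preorder of every node is the order of these numbers. This is possible because a node agrees with its parent on the shared registers, and its other registers occur only in its own subtree.

A {\em chain} is a sequence of ranked registers with strictly decreasing numbers, in which any two consecutive registers lie in a common node. We claim that every chain has fewer than $K=(m+1)^{2\ell+3}$ registers.

Let $J$ be a nonempty interval of a chain. The nodes that contain a register of $J$ form a connected set, which has a top node $t(J)$. Remove from $J$ the registers that lie in $t(J)$; there are between $1$ and $m$ of them. This leaves at most $m+1$ intervals, whose top nodes are strictly below $t(J)$. If $|J|\ge(m+1)^i$ with $i\ge1$, one of these intervals has length at least $(m+1)^{i-1}$. A chain of length $(m+1)^d$ thus yields nonempty intervals $J_0\supsetneq J_1\supsetneq\dots\supsetneq J_d$, where $J_0$ is the whole chain and the nodes $u_j=t(J_j)$ descend along one branch.

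Let $a_j$ and $b_j$ be the registers just before and just after $J_j$ in the chain, when they exist. The register $a_j$ was removed at an earlier stage, so it lies in a node above $u_j$. It also shares a node with the first register of $J_j$, and that node is $u_j$ or lies below it. By connectedness, $a_j$ lies in $u_j$.

The register $a_{j+1}$ is either $a_j$ or a later register of the chain that was removed at $u_j$. In both cases it lies in $u_j$ and in $u_{j+1}$, and hence in all nodes between them. So the $a_j$, each repeated along the intermediate nodes, form a descending thread with a strict step whenever $a_{j+1}\ne a_j$. In the same way the $b_j$ form an ascending thread. At each of the $d$ stages, one of the two registers changes or becomes defined for the first time. Hence $d\le2\ell+2$, which proves the claim.

Now give each ranked register, as its rank, the length of the longest chain that starts with it. Strict inequalities within nodes are preserved. Every fact lies in a node together with all demands to which (R1) and (R2) relate it, and (R3) holds at the root. So $X^*$ has a $U$-ranking with ranks below $K$ for every rival $U$.

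\step{(V) A small finite set}
Ranks below $K$ have $O(\log K)\le\exp_2(n^{O(1)})$ bits. For each rival $U$, and for each predicate of $\sigma$ or disjunct of $\Sigma_U$ with free variables, introduce predicates that say whether the corresponding fact or demand is ranked and give the bits of its rank. For demands without free variables, use their status and rank in $X^*$ as fixed truth values.

Two ranks can be compared by a quantifier-free formula of size quadratic in the number of bits. Condition (R1) becomes a conjunction of universal sentences guarded by the witnessing atom. Condition (R2) becomes a conjunction of universal sentences guarded by the ranked fact. Condition (R3) concerns only the fixed truth values, and holds.

Let $\psi$ be the conjunction of these sentences, for all rivals, with $\Sigma_T$. It is guarded and has at most $w$ free variables in each subformula. Its size and its signature are bounded by $\exp_2(n^{O(1)})$. The set $X^*$ with its rankings is a model of $\psi\wedge\neg q$, after adding an isolated element if it is empty. By (F3) there is a model with at most $\exp_3(n^{O(1)})$ elements. Taking its elements to be anonymous values, its $\sigma$-facts form a good set. \done

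\Proof{Theorem~\ref{th:main}}
The first part is Proposition~\ref{pr:finite}. Let $M$ be a repair. By Proposition~\ref{pr:trace} it is a completion of a trace $(C,T)$ with $|C|\le n^{c_0}$. By Propositions~\ref{pr:good} and~\ref{pr:small}, this trace has a completion $M'$ with at most $\exp_3(n^c)$ values, for a suitable $c\ge c_0$. Both $M$ and $M'$ are $k$-equivalent to $T$. A permutation that fixes $A$ pointwise maps $M'$ to a $k$-equivalent repair over $E$, and that repair is some $I(S)$.

If there are no unbounded positions, then $M$ is over $C$, and can itself be renamed into $E$ when $N\ge n^{c_0}$. If $\IC$ is universal, then no position is affected, and $M$ is over $A$. \done

\Proof{Theorem~\ref{th:query}}
By the splitting theorem, the answer sets of $\Pi(r,N)\cup\Pi(Q)$ are the unique extensions of the answer sets $S$ of $\Pi(r,N)$. Such an extension contains $\rel{Query}(\bar a)$ exactly when $I(S)\models Q(\bar a)$. Instances that are $k$-equivalent agree on $Q(\bar a)$, so the first part follows from Theorem~\ref{th:main}.

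By Proposition~\ref{pr:trace}, $Q(\bar a)$ fails in some repair exactly when it fails in $T$ for some trace $(C,T)$ that has $|C|\le n^{c_0}$ and has a completion. After a renaming, $C\setminus A$ is drawn from a fixed list of $n^{c_0}$ values. This leaves $2^{n^{O(1)}}$ traces, and each is tested by Propositions~\ref{pr:good} and~\ref{pr:small}. \done

\Proof{Theorem~\ref{th:lower}}
In the constraints below, each underscore is a new variable, universal in a body and existential in a head. A list of heads separated by commas stands for one constraint per head. The tuple $\bar u$ has three entries and $\bar d$ has two. The fact $f$ is $\rel{Root}(\star)$.

\step{(I) Tests}
Let $\IC_0$ consist of
\begin{align*}
\mathit{true}&\to\rel{Root}(\any)\tag{T1}\\
\rel{Root}(\star)&\to\rel{Pick}(\any,\dots,\any)\tag{T2}\\
\rel{Pick}(c,c',\bar u,v,\bar d)&\to\rel{Root}(\star),\ \rel{Pick}(c',\any,\dots,\any),\ \rel{Mon}(\bar d,\any,\any)\tag{T3}\\
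\rel{Mon}(\bar d,x,y)&\to\rel{Step}(1,\any,\any,x,\any),\ \rel{Step}(2,\any,\any,x,\any),\\
&\phantom{{}\to{}}\rel{Step}(3,\any,\any,x,\any),\ \rel{Step}(4,\any,\any,y,\any)\tag{T4}\\
\rel{Step}(\lambda,\any,\any,\any,y)&\to\rel{Step}(\lambda,\any,\any,y,\any)\tag{T5}
\end{align*}
and the denials
\begin{align*}
\rel{Pick}(\any,\any,\bar u,0,\any,\any)\wedge\rel{Pick}(\any,\any,\bar u,1,\any,\any)&\to\false\tag{T6}\\
\rel{Pick}(\any,\any,\bar u,1,\any,\any)\wedge\rel{Step}(\bar u,\any,\any)&\to\false.\tag{T7}
\end{align*}

A {\em test} is a nonempty propositional formula $\theta_{\bar d}$ in conjunctive normal form, indexed by a pair $\bar d$ of constants. Its variables are triples of constants, and it contains the clause $\bar u\vee\neg\bar u$ for each of its variables. An assignment {\em blocks} the triples that it makes true.

Given finitely many tests with distinct indices, give all their clauses distinct names, and order the clauses of each test cyclically. The instance $r$ consists of $f$ and one fact $\rel{Pick}(c,c',\bar u,v,\bar d)$ for each literal of each clause $c$ of each $\theta_{\bar d}$. Here $c'$ is the next clause, and the literal is $\bar u$ if $v=1$ and $\neg\bar u$ if $v=0$.

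View $\rel{Step}(\lambda,j,b,x,y)$ as an edge from $x$ to $y$ labelled $(\lambda,j,b)$. A {\em $\lambda$-walk} is an infinite walk, possibly repeating edges, whose labels all begin with $\lambda$. An instance $M$ {\em fails} test $\bar d$ if there are a fact $\rel{Mon}(\bar d,x,y)\in M$ and a satisfying assignment of $\theta_{\bar d}$ such that $M$ has $\lambda$-walks without blocked labels from $x$ for $\lambda=1,2,3$ and from $y$ for $\lambda=4$.

\begin{lemma}\label{le:test}
Let $\IC\supseteq\IC_0$. Suppose that the additional constraints hold in every instance made up of $f$ and facts of $\rel{Pick}$, $\rel{Mon}$ and $\rel{Step}$. Then a repair of $r$ that omits $f$ fails no test. Conversely, if a consistent instance omits $f$ and fails no test, then some repair omits $f$.
\end{lemma}

To prove the lemma, let $M$ be consistent and omit $f$. By (T3) it is disjoint from $r$, so the instances at least as close to $r$ are the subsets of $M\cup r$.

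Suppose that $M$ fails a test. Take $f$, the $\rel{Pick}$ facts of that test whose literals the assignment makes true, the $\rel{Mon}$ fact, and the edges of the four walks. They form a consistent subset of $M\cup r$ that contains $f$. So $M$ is not a repair.

Suppose next that a consistent $M'\subseteq M\cup r$ contains $f$. By (T2) and (T3) it contains a $\rel{Pick}$ fact for every clause of some test $\bar d$. By (T6) and the clauses $\bar u\vee\neg\bar u$, these facts determine a satisfying assignment. Constraints (T3)--(T5) supply a fact $\rel{Mon}(\bar d,x,y)$ and four walks, all of which lie in $M$. By (T7) the walks have no blocked label. So $M$ fails the test. Hence, if $M$ fails no test, every repair at least as close as $M$ omits $f$. This proves the lemma.

\step{(II) Runs}
Fix an alphabet $\Gamma$ with a blank and an accepting symbol, and relations $\delta_1,\delta_2\subseteq\Gamma^4$. For an input word of length $\nu\ge2$, a {\em row} is a map $\rho:\{0,1\}^\nu\to\Gamma$. We read addresses as numbers modulo $2^\nu$. The initial row $\rho_0$ is the input followed by blanks. A row $\rho'$ is an {\em $e$-successor} of $\rho$ if $(\rho(a-1),\rho(a),\rho(a+1),\rho'(a))\in\delta_e$ for all $a$.

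A {\em run} is a finite tree of rows with root $\rho_0$. Each inner node has two children, of which the $e$-th is an $e$-successor. Each leaf has the accepting symbol at address $0$.

Runs represent the accepting computation trees of an alternating Turing machine with $2^\nu$ tape cells. For this, normalize the machine so that it accepts at cell $0$, and so that branching steps are binary and change only the state. At a universal step $\delta_e$ allows the $e$-th move, and at other steps both relations allow all moves. Alternating exponential space equals 2EXPTIME \citep{cks81}. By padding, the existence of a run is therefore 2EXPTIME-hard for some fixed $\Gamma,\delta_1,\delta_2$.

For a deterministic machine we have $\delta_1=\delta_2$, and the run is a complete binary tree whose depth is the running time. A machine that counts in binary on its tape before accepting thus has a run, and every run has at least $\exp_3(\nu-1)$ leaves.

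\step{(III) The reduction}
The set $\IC_1$ adds the following constraints to $\IC_0$, where $\lambda$ stands for each of $1,2,3,4$.
\begin{align*}
\rel{Root}(x)\wedge x\ne\star&\to\rel{Row}(x,\any,\any),\ \rel{Mon}(\star,0,x,x)\\
\rel{Row}(x,p,p')&\to\rel{Split}(x,p,p',\any,\any,\any),\ \rel{Node}(x,0),\ \rel{Mon}(\star,4,p,p),\\
&\phantom{{}\to{}}\rel{Step}(\lambda,\star,0,p,p'),\ \rel{Step}(\lambda,\star,2,p',p')\\
\rel{Split}(x,p,p',y,z,p'')\wedge y\ne\star&\to\rel{Row}(y,p,p''),\ \rel{Row}(z,p'',p'),\\
&\phantom{{}\to{}}\rel{Mon}(\star,1,x,y),\ \rel{Mon}(\star,2,x,z)\\
\rel{Split}(x,\any,\any,\star,\any,\any)&\to\rel{Mon}(\star,3,x,x)\\
\rel{Node}(x,j)&\to\rel{Gate}(x,j,\any,\any,\any)\\
\rel{Gate}(x,j,j',y_0,y_1)&\to\rel{Node}(y_0,j'),\ \rel{Node}(y_1,j'),\ \rel{Mon}(j,j',x,x),\\
&\phantom{{}\to{}}\rel{Step}(\lambda,j',0,x,y_0),\ \rel{Step}(\lambda,j',1,x,y_1),\\
&\phantom{{}\to{}}\rel{Step}(\lambda,j',2,x,x).
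\end{align*}
All constraints of $\IC_1$ are binary. Only (T6) and (T7) have two body atoms, and they have no built-ins. So $\IC_1$ is weakly binary. It does not depend on the machine, and Lemma~\ref{le:test} applies to it.

Let $\Lambda=\{0,\dots,\nu\}\cup\Gamma$, where $\Gamma$ contains neither numbers nor $\star$. The {\em legal} pairs are $(i,i+1)$ for $0\le i<\nu$, and $(\nu,\gamma)$ and $(\gamma,\gamma)$ for $\gamma\in\Gamma$. We use the following tests.
\begin{itemize}
\item For each illegal pair in $\Lambda^2$, a satisfiable test with that index, which blocks no label.
\item A satisfiable test $(\star,4)$, which blocks exactly the labels $(\lambda,\star,2)$.
\item Tests $(\star,e)$ for $e=0,1,2,3$. A satisfying assignment chooses an address $a_\lambda$ and a symbol $\gamma_\lambda$ for each $\lambda$. It blocks exactly the labels $(\lambda,j,b)$ with $j\in\Lambda$ and $b\in\{0,1,2\}$ other than $(\lambda,\gamma_\lambda,2)$ and the $(\lambda,i,a_\lambda[i])$ for $1\le i\le\nu$. The choices allowed are exactly those that describe an error:
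\[
\begin{array}{ll}
e=0:&\gamma_1\ne\rho_0(a_1);\\
e=1,2:&(a_1,a_2,a_3)=(a_4-1,a_4,a_4+1)\text{ and }(\gamma_1,\gamma_2,\gamma_3,\gamma_4)\notin\delta_e;\\
e=3:&a_1=0\text{ and }\gamma_1\text{ is not the accepting symbol.}
\end{array}
\]
\end{itemize}
These conditions have circuits of size polynomial in $\nu$. We put them in conjunctive normal form using auxiliary variables, which we take to be triples that begin with $0$, so that they do not affect the walks. Thus $r$ is computed in polynomial time, and $\nu\le n\le\nu^{O(1)}$.

Both parts of the theorem follow from two claims. If there is a run, then some repair omits $f$. If a repair $M$ omits $f$, then there is a run with fewer leaves than $M$ has values.

\step{(IV) From a run to a repair}
Number the leaves $1,\dots,L$ from left to right, and take new values $p_0,\dots,p_L$. For each node $o$ of the run and each bit string $u$ of length at most $\nu$, take a new value $x_{o,u}$. Write $x_o$ when $u$ is empty. Let $M$ contain the following facts:
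\begin{itemize}
\item $\rel{Root}(x_o)$ for the root $o$;
\item for a node $o$ with leaves $i+1,\dots,i'$, the fact $\rel{Row}(x_o,p_i,p_{i'})$ and a fact $\rel{Split}(x_o,p_i,p_{i'},\cdot,\cdot,\cdot)$, whose last three entries are $\star$ if $o$ is a leaf, and otherwise are the values of the two children and the $p_{i''}$ that separates their leaves;
\item $\rel{Gate}(x_{o,u},|u|,|u|+1,x_{o,u0},x_{o,u1})$ for $|u|<\nu$;
\item $\rel{Gate}(x,\nu,\gamma,x,x)$ and $\rel{Gate}(x,\gamma,\gamma,x,x)$ for $x=x_{o,u}$ with $|u|=\nu$, where $\gamma$ is the symbol of $o$ at address $u$;
\item the $\rel{Node}$, $\rel{Mon}$ and $\rel{Step}$ facts that the constraints in (III) then require.
\end{itemize}
Every $x_{o,u}$ and every $p_i$ has an outgoing edge for each $\lambda$, so (T4) and (T5) hold. The remaining constraints hold by construction.

There is no $\rel{Mon}$ fact for an illegal pair. In test $(\star,4)$ the unblocked edges from $p_i$ increase the index, so they give no infinite walk. In the other tests, an unblocked $\lambda$-walk from $x_o$ must follow the address $a_\lambda$, and can continue only if $o$ has the symbol $\gamma_\lambda$ there. A run has no errors, so $M$ fails no test. By Lemma~\ref{le:test}, some repair omits $f$.

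\step{(V) From a repair to a run}
Let $M$ be a repair that omits $f$. It fails no test. Choose in $M$ a $\rel{Gate}$ witness for each $\rel{Node}$ fact and a $\rel{Split}$ witness for each $\rel{Row}$ fact.

For $\rel{Node}(x,0)\in M$ and an address $a$, define $\rho_x(a)$ as follows, starting from $x_0=x$. Let $\rel{Gate}(x_i,i,j',y_0,y_1)$ be the witness chosen for $\rel{Node}(x_i,i)$. If $j'\notin\Lambda$, stop and let $\rho_x(a)$ be the blank. Otherwise $(i,j')$ is legal, since $\rel{Mon}(i,j',x_i,x_i)$ and the loops at $x_i$ would otherwise make $M$ fail test $(i,j')$. If $i<\nu$, continue with $x_{i+1}=y_{a[i+1]}$. If $i=\nu$, stop and put $\rho_x(a)=j'$.

However the procedure stops, the path taken, followed by the loop $(\lambda,j',2)$ at its last value, is a $\lambda$-walk from $x$. In tests $(\star,0),\dots,(\star,3)$ this walk is unblocked when $a_\lambda=a$ and $\gamma_\lambda=\rho_x(a)$.

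By (T1), $M$ contains $\rel{Root}(x)$ for some $x\ne\star$, and hence a fact $\rel{Row}(x,p,p')$. Unfold it into a binary tree of $\rel{Row}$ facts along the chosen $\rel{Split}$ facts, stopping where the fourth entry is $\star$. Label each node $\rel{Row}(y,\cdot,\cdot)$ with $\rho_y$. The root has label $\rho_0$, the $e$-th child of a node is an $e$-successor, and the leaves are accepting. Indeed, an error, together with the walks just described, would make $M$ fail one of the tests $(\star,0),\dots,(\star,3)$.

Consider the graph with an edge from $p$ to $p'$ for each $\rel{Row}(y,p,p')\in M$. It is acyclic, since a cycle would make $M$ fail test $(\star,4)$. Each split replaces an edge by two consecutive edges. If the tree cut at some depth has $L$ leaves, the graph therefore has a path with $L$ edges, and $M$ has more than $L$ values. So the tree is finite, and it is a run with fewer leaves than $M$ has values. \done

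\Proof{Theorem~\ref{th:undec}}
It is undecidable whether a finite nonempty set of tiles, with horizontal and vertical compatibility relations, tiles some finite torus \citep{gk72}. Let $f=\rel{Root}(\star)$. With the conventions of the previous proof, $\IC_2$ adds to $\IC_0$ the binary constraints
\begin{align*}
\rel{Root}(x)\wedge x\ne\star&\to\rel{Cell}(x)\\
\rel{Cell}(x)&\to\rel{Sq}(x,\any,\any,\any)\\
\rel{Sq}(x,j,y,z)&\to\rel{Cell}(y),\ \rel{Cell}(z),\ \rel{Right}(x,y),\ \rel{Up}(x,z),\ \rel{Step}(\lambda,j,2,x,x),\\
&\phantom{{}\to{}}\rel{Mon}(\star,1,x,y),\ \rel{Mon}(\star,2,x,z),\ \rel{Mon}(\star,3,y,z)\\
\rel{Mon}(\star,3,y,z)&\to\rel{Up}(y,\any),\ \rel{Right}(z,\any)
\end{align*}
and the denial
\[
\rel{Root}(\star)\wedge\rel{Up}(\any,p)\wedge\rel{Right}(\any,p)\to\false.
\]
Without this denial the set is weakly binary.

Build $r$ from three tests. A satisfying assignment of test $(\star,1)$ chooses any horizontally incompatible pair $(\gamma,\gamma')$. It blocks the labels $(1,j,2)$ for tiles $j\ne\gamma$ and $(4,j,2)$ for tiles $j\ne\gamma'$. Test $(\star,2)$ does the same for vertical pairs. Test $(\star,3)$ is satisfiable and blocks no label.

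For $M$ to fail test $(\star,3)$ at $\rel{Mon}(\star,3,y,z)$, we now require in addition that it contain $\rel{Up}(y,p)$ and $\rel{Right}(z,p')$ with $p\ne p'$. With this change the conclusions of Lemma~\ref{le:test} hold for $\IC_2$. In the first half of its proof, add these two facts to the subset when the failed test is $(\star,3)$; the subset then satisfies all new constraints. In the second half, the constraints on $\rel{Mon}(\star,3,y,z)$ supply the two facts, and the new denial gives $p\ne p'$.

Suppose that a torus is tiled. Take $\rel{Root}(x)$ for one cell $x$, an $\rel{Sq}$ fact for each cell with its tile and its right and upper neighbours, and the $\rel{Cell}$, $\rel{Right}$, $\rel{Up}$, $\rel{Step}$ and $\rel{Mon}$ facts that the $\rel{Sq}$ facts require. This instance is consistent. It fails neither of the first two tests, because the tiling is correct. It does not fail the third, because moving right and moving up commute. So some repair omits $f$.

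Conversely, let a repair $M$ omit $f$. Its set of cells is finite and nonempty. Choose a fact $\rel{Sq}(x,j(x),h(x),v(x))$ for each cell $x$. Give $x$ the tile $j(x)$ if that is a tile, and a fixed tile otherwise. An assignment that chooses the tile of $x$ for $\lambda$ leaves the loop $(\lambda,j(x),2)$ at $x$ unblocked. Since $M$ fails no test, the tiles of $x,h(x)$ and of $x,v(x)$ are compatible, and $v(h(x))=h(v(x))$.

By finiteness, $h^i=h^{i'}$ and $v^l=v^{l'}$ for some $i<i'$ and $l<l'$. Fix a cell $x$, and place at $(a,b)$ the tile of $h^{i+a}v^{l+b}(x)$. This tiles the torus with sides $i'-i$ and $l'-l$. \done

\end{document}
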